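# Linear structure under dependent noise: the worst-case order of eigenvalue perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvalues $\beta_1\ge\dots\ge\beta_n$ of a deterministic symmetric matrix $B$ are investigated after a centered symmetric noise $W$ is added. The entries of $W$ may be dependent. We assume only that, for every deterministic symmetric $M$, the two extreme eigenvalues of $M+W$ have variance at most $\kappa^2$. We prove that the $i$th eigenvalue of $B$ then moves, in root mean square, by at most a constant times the positive root $\varepsilon$ of $\varepsilon=\kappa^2\sum_j(\varepsilon+|\beta_j-\beta_i|)^{-1}$. For every $B$ and $i$, some noise of this class attains this order. The worst-case order of the rotation of the eigenvector of a simple eigenvalue is also determined. For a blown up matrix with fixed pattern and comparable block sizes, and for bounded $\kappa$, the protruding eigenvalues move by $O(1)$ in probability.

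*AMS classification:* 15B52; 15A42; 60B20

*Keywords:* Dependent noise; Blown up matrices; Perturbation of eigenvalues and eigenvectors; Worst-case bounds

## 1. Introduction

The weight matrix of a large network is often modelled as a deterministic skeleton plus a random noise, and the skeleton is sought among the few eigenvalues that stand out of the spectrum. This procedure is usually justified by supposing that the entries of the noise are independent. In real networks, however, the edges influence each other. We ask how far a dependent noise can move a given eigenvalue of a given skeleton.

Our starting point is the model of Bolla [7].

**Definition 1.1.** A symmetric random matrix is a *Wigner-noise* if its entries on and above the diagonal are independent, centered, of variance at most $\sigma^2$, and either Gaussian or bounded by $K$ in absolute value.

**Definition 1.2.** An $n\times n$ matrix is *blown up* from the symmetric $k\times k$ pattern matrix $(p_{ab})$ if there is a partition $V_1,\dots,V_k$ of $\{1,\dots,n\}$ such that all its entries in $V_a\times V_b$ equal $p_{ab}$.

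Let the pattern be fixed and the block sizes be of order $n$. Then the non-zero eigenvalues of the blown up matrix are of order $n$. Theorem 2.3 of [7] states that a Wigner-noise moves every eigenvalue by at most $2\sigma\sqrt n+O(n^{1/3}\log n)$, with probability tending to 1. We replace the Wigner-noise by the following notion.

**Definition 1.3.** Let $\kappa>0$. A symmetric random matrix $W$ with square integrable entries is a *$\kappa$-noise* if $\mathbb EW=0$ and, for every deterministic symmetric $M$,
$$\operatorname{Var}\lambda_{\max}(M+W)\le\kappa^2,\qquad \operatorname{Var}\lambda_{\min}(M+W)\le\kappa^2 .$$

Every Wigner-noise is a $\kappa$-noise with $\kappa$ independent of $n$. The definition requires no independence, no moments beyond the second, and no concentration of functions other than the two extreme eigenvalues. It restricts how much these eigenvalues fluctuate, and says nothing explicit about where they lie.

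Let $B$ be any deterministic symmetric matrix, with eigenvalues $\beta_1\ge\dots\ge\beta_n$ and orthonormal eigenvectors $y_1,\dots,y_n$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $x_1,\dots,x_n$ be those of $A=B+W$. Define $\varepsilon_i$ as the unique positive root of
$$\varepsilon=\kappa^2\sum_{j=1}^n\frac1{\varepsilon+|\beta_j-\beta_i|}.\tag{1.1}$$
Note that $\kappa\le\varepsilon_i\le\kappa\sqrt n$. Our main result is that there are absolute constants $c,C>0$ such that, for every $B$ and $i$,
$$c\,\varepsilon_i\le\sup_W\mathbb E|\lambda_i-\beta_i|\le C\varepsilon_i,\tag{1.2}$$
where $W$ runs over the $\kappa$-noises. No condition on the rank, the gaps or the eigenvectors of $B$ is needed.

For independent entries, the estimate of [7] has been sharpened many times, see e.g. [11,20]. For Gaussian matrices and sums of independent matrices, the spectrum is located with exact leading constants in [4,9]. We do not improve those constants.

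The closest work on dependent noise is that of O'Rourke, Vu and Wang [20]. They treat a matrix of rank $r$ and a noise whose bilinear forms have tails $\exp(-ct^\gamma)$. Their bounds contain $r^{1/\gamma}$ and the norm of the noise, for which that assumption gives $O(n^{1/\gamma})$. With exponential tails this is as large as the protruding eigenvalues themselves. Under a Poincaré inequality for the entries, the results of [3,14] and Weyl's theorem give the error $O(\sqrt n\log n)$ for every eigenvalue. For subgaussian noise, upper estimates like the one in (1.2) can be obtained from nets, but Definition 1.3 gives no such tails.

In Section 2 we prove the upper estimate and apply it to blown up matrices. In Section 3 we treat the eigenvectors and the representation of the vertices. In Section 4 we construct noises showing that the estimates for individual eigenvalues and eigenvectors have the right order for every $B$. Section 5 is about examples and limitations.

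Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|$ the Euclidean length. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. Spectral properties of matrices with dependent noise

First we give two sufficient conditions for being a $\kappa$-noise. The arguments are standard, see [2] and [8, Chapter 3].

**Proposition 2.1.** *Let $W=\sum_e\xi_eE_e$, where $\xi$ is a centered random vector and the $E_e$ are deterministic symmetric matrices with $\sum_e(x^TE_ex)^2\le v^2$ for all unit vectors $x$.*

(a) *If $\operatorname{Var}f(\xi)\le a$ for every convex 1-Lipschitz $f$, in particular if $\xi$ satisfies a Poincaré inequality with constant $a$, then $W$ is a $\kappa$-noise with $\kappa^2=av^2$.*

(b) *If $|\xi_e|\le K$ and*
$$\operatorname{Var}f(\xi)\le T\sum_e\mathbb E\operatorname{Var}\big(f(\xi)\mid\xi_{e'},\,e'\ne e\big)\quad\text{for all bounded }f,\tag{2.1}$$
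*then $W$ is a $\kappa$-noise with $\kappa^2=4TK^2v^2$.*

**Proof.** The function $f(\xi)=\lambda_{\max}(M+W)$ is convex and $v$-Lipschitz, which gives (a). For (b), let $f_e$ be the value of $f$ after $\xi_e$ is resampled conditionally on the other coordinates. The $e$th term of the sum in (2.1) equals $\mathbb E(f-f_e)_+^2$. If $x$ is a unit top eigenvector of $M+W$, then $f-f_e\le2K|x^TE_ex|$. Now sum over $e$. The same arguments apply to $-W$. □

If the $\xi_e$ are the entries on and above the diagonal, then $v^2=2$ is admissible. Independent variables satisfy (2.1) with $T=1$, by the Efron–Stein inequality. So a Wigner-noise is a $\kappa$-noise with $\kappa^2=2\sigma^2$ or $\kappa^2=8K^2$.

**Lemma 2.2.** *Let $W$ be a $\kappa$-noise. Then $-W$ is a $\kappa$-noise, and so is $U^TWU$ for every deterministic $U$ with orthonormal columns. Further, $\mathbb E(u^TWv)^2\le\kappa^2$ for all deterministic unit vectors $u,v$.*

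**Proof.** The claim on $-W$ is clear. As $t\to\infty$,
$$\lambda_{\max}\big(UMU^T-t(I-UU^T)+W\big)\to\lambda_{\max}(M+U^TWU).$$
For $t\ge0$ the left-hand side is bounded by $\|M\|+\|W\|$ in absolute value, so the variances converge too. The same holds with $-W$ in place of $W$.

For a single column this gives $\mathbb E(u^TWu)^2\le\kappa^2$. Finally, $4u^TWv=(u+v)^TW(u+v)-(u-v)^TW(u-v)$ has $L^2$ norm at most $\kappa(|u+v|^2+|u-v|^2)=4\kappa$. □

To pass from fluctuation to location, we probe the noise with random shifts of rank one. For a symmetric $M$ and $h\in\mathbb R^n$ put
$$F(M,h)=\inf_{\tau>0}\big\{\lambda_{\max}(M+hh^T/\tau)+\tau\big\}.\tag{2.2}$$
Clearly $|F(M,h)|\le\|M\|+2|h|$. The next lemma will show that $F(W,h)$ hardly depends on $W$.

**Lemma 2.3.** *Let $\varphi$ be a random convex function on $(0,\infty)$ with $\operatorname{Var}\varphi(\tau)\le\kappa^2$ for every $\tau$. Suppose that $m(\tau)=\mathbb E\varphi(\tau)$ tends to infinity at both ends, and let $m_*=\min m$. Then*
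$$\mathbb E\,|\inf\varphi-m_*|^{4/3}\le3(10\kappa)^{4/3}.$$

**Proof.** Fix $u>0$. Choose $\tau_-<\tau_*<\tau_+$ with $m(\tau_*)=m_*$ and $m(\tau_\pm)=m_*+u$, and let $\tau_0$ be the midpoint of $J=[\tau_-,\tau_+]$. By Chebyshev's inequality, $|\varphi-m|\le u/2$ at these four points with probability at least $1-16\kappa^2/u^2$.

On this event $\varphi(\tau_\pm)\ge m_*+u/2\ge\varphi(\tau_*)$, so the infimum of $\varphi$ is attained in $J$. Also $\varphi\le m_*+3u/2$ on $J$. Hence, for $\tau\in J$,
$$\varphi(\tau)\ge2\varphi(\tau_0)-\varphi(2\tau_0-\tau)\ge m_*-5u/2 .$$
With $t=5u/2$ we obtain $\mathbb P(|\inf\varphi-m_*|>t)\le(10\kappa/t)^2$. Integrating the tail finishes the proof. □

On the other hand, the dependence of $F(M,h)$ on $h$ reveals the top of the spectrum of $M$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, let $s>0$, and define
$$D(M)=\frac1{2s}\,\mathbb E_g\big[F(M,sg)\,(gg^T-I)\big].$$

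**Lemma 2.4.** *For every symmetric $M$, the matrix $D(M)$ is positive semidefinite and commutes with $M$. Moreover,*
$$\big(\lambda_{\max}(M)I-M\big)D(M)\preceq sI,\qquad \tfrac29\le\|D(M)\|_F\le1 .$$

**Proof.** By rotation invariance we may assume that $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$, with $\mu_1$ the largest entry. Suppose that no coordinate of $h$ vanishes. There is a unique $z=z(h)>\mu_1$ for which $x=(zI-M)^{-1}h$ is a unit vector. Every unit vector $y$ satisfies
$$y^TMy+2h^Ty=z+h^Tx-(y-x)^T(zI-M)(y-x).$$
Thus $\widetilde F(h):=\max_{|y|=1}(y^TMy+2h^Ty)$ equals $z+h^Tx$, and the maximum is attained at $x$.

Since $2h^Ty\le(h^Ty)^2/\tau+\tau$, we have $\widetilde F(h)\le F(M,h)$. For $\tau=h^Tx>0$ we have $(M+hh^T/\tau)x=zx$. At most one eigenvalue of $M+hh^T/\tau$ exceeds $\mu_1$, so $z$ is the largest one. Hence $F(M,h)=\widetilde F(h)$ for almost every $h$.

The function $\widetilde F$ is convex and 2-Lipschitz, and $2x$ is a subgradient of it. Gaussian integration by parts therefore gives $D(M)=\mathbb E[xg^T]$, where $h=sg$. As $z$ depends only on the squares of the coordinates of $g$, this matrix is diagonal, with entries
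$$D_{aa}=\mathbb E[x_ag_a]=s\,\mathbb E\frac{g_a^2}{z-\mu_a}\ge0 .$$
Consequently $(\mu_1-\mu_a)D_{aa}\le s$ and $\sum_aD_{aa}^2\le\sum_a\mathbb Ex_a^2=1$.

For the lower estimate, choose $z_0>\mu_1$ so that the numbers $p_a=s^2/(z_0-\mu_a)^2$ add up to $1/9$. Put $Q=\sum_ap_ag_a^2$. If $Q\le1$, then $z\le z_0$. Hence
$$D_{aa}\ge\sqrt{p_a}\;\mathbb E\big[g_a^2(1-Q)\big]=\sqrt{p_a}\,\big(1-\tfrac19-2p_a\big)\ge\tfrac23\sqrt{p_a}.$$
Squaring and summing gives $\|D(M)\|_F\ge2/9$. □

The equation defining $z(h)$ is the classical secular equation on the sphere [12], and $z_0$ is a barrier in the spirit of [5]. Below we use the fluctuations of a function to control its projection onto Hermite polynomials, as in [1]. A related phenomenon in free probability is that a free Poincaré inequality forces bounded support [17]. For Gaussian noise, the next statement is essentially Chevet's inequality [10].

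**Proposition 2.5.** *If $W$ is a $\kappa$-noise and $N$ is deterministic and positive semidefinite, then*
$$\mathbb E\|N^{1/2}WN^{1/2}\|^2\le C\kappa^2\,\|N\|\operatorname{tr}N .\tag{2.3}$$

**Proof.** We begin with $N=I$. For $h\ne0$, the expression minimized in (2.2), with $M=W$, is a random convex function of $\tau$. Its variance is at most $\kappa^2$ and its mean is at least $|h|^2/\tau+\tau$. Lemma 2.3 gives a deterministic number $m_*(h)$, with $0\le m_*(h)\le\mathbb E\|W\|+2|h|$, such that
$$\mathbb E|F(W,h)-m_*(h)|^{4/3}\le3(10\kappa)^{4/3}.\tag{2.4}$$

Put $s=630\kappa$, $D=D(W)$, $\overline D=\mathbb ED$, and
$$D_*=\frac1{2s}\mathbb E_g\big[m_*(sg)(gg^T-I)\big].$$
For a symmetric $H$ with $\|H\|_F=1$,
$$\mathbb E(g^THg-\operatorname{tr}H)^4=12+48\operatorname{tr}H^4<3^4 .$$
By duality and Hölder's inequality,
$$\|D-D_*\|_F\le\frac3{2s}\Big(\mathbb E_g|F(W,sg)-m_*(sg)|^{4/3}\Big)^{3/4}.$$
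Jensen's inequality and (2.4) give $\mathbb E\|D-D_*\|_F\le35\kappa/s=1/18$. By Lemma 2.4,
$$\|\overline D\|_F\ge\|D_*\|_F-\tfrac1{18}\ge\mathbb E\|D\|_F-\tfrac19\ge\tfrac19 .\tag{2.5}$$

Let $\mu=\lambda_{\max}(W)$. As $\overline D\succeq0$, Lemma 2.4 also yields
$$\mu\operatorname{tr}(\overline DD)\le s\operatorname{tr}\overline D+\operatorname{tr}(\overline DWD)\le s\sqrt n\,\|\overline D\|_F+\|\overline DW\|_F .$$
Computing in an eigenbasis of $\overline D$, Lemma 2.2 shows that $\mathbb E\|\overline DW\|_F^2\le\kappa^2n\|\overline D\|_F^2$. Since $\operatorname{Var}\mu\le\kappa^2$ and $|\operatorname{tr}(\overline DD)|\le\|\overline D\|_F$, the expectation of the left-hand side is at least $\|\overline D\|_F^2\,\mathbb E\mu-\kappa\|\overline D\|_F$. In view of (2.5),
$$0\le\mathbb E\mu\le9(s\sqrt n+\kappa\sqrt n+\kappa)\le C\kappa\sqrt n .\tag{2.6}$$
The same holds for $-W$. Using the variance bounds once more, we obtain $\mathbb E\|W\|^2\le C\kappa^2n$.

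For a general $N\ne0$ we may assume that $\|N\|=1$. For $l\ge0$, let $H_l$ be spanned by the eigenvectors of $N$ with eigenvalue greater than $2^{-l-1}$, and put $H_{-1}=\{0\}$. Let $w_l$ be the norm of the compression of $W$ to $H_l$. By Lemma 2.2 and the first part, $\mathbb Ew_l^2\le C\kappa^2\dim H_l$.

Take a unit vector $y$ and put $u=N^{1/2}y$. Let $y^{(l)}$ and $u^{(l)}$ be their components in $H_l\ominus H_{l-1}$. Then $|u|\le1$ and $|u^{(l)}|\le2^{-l/2}|y^{(l)}|$, so
$$|u^TWu|=\Big|\sum_l(u^{(l)})^TW\Big(u^{(l)}+2\sum_{j<l}u^{(j)}\Big)\Big|\le2\sum_lw_l|u^{(l)}|\le2\Big(\sum_l2^{-l}w_l^2\Big)^{1/2}.$$
Since $\sum_l2^{-l}\dim H_l\le4\operatorname{tr}N$, this proves (2.3). □

**Theorem 2.6.** *Let $B$ be any deterministic symmetric matrix and $W$ be a $\kappa$-noise. Then, for every $i$,*
$$\mathbb E\big(|\lambda_i-\beta_i|-C\varepsilon_i\big)_+^2\le2\kappa^2 .\tag{2.7}$$
*In particular, $\mathbb E(\lambda_i-\beta_i)^2\le C\varepsilon_i^2$.*

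**Proof.** Let $B'$ and $W'$ be the compressions of $B$ and $W$ to the span of $y_i,\dots,y_n$. By the Courant–Fischer theorem, $\lambda_i\le L:=\lambda_{\max}(B'+W')$. By Lemma 2.2, $\operatorname{Var}L\le\kappa^2$.

For a constant $b\ge1$ put $N=\big((\beta_i+b\varepsilon_i)I-B'\big)^{-1}$. Then $\|N\|=1/(b\varepsilon_i)$, and $\operatorname{tr}N\le\varepsilon_i/\kappa^2$ by (1.1). Proposition 2.5 gives
$$\mathbb E\|N^{1/2}W'N^{1/2}\|^2\le C/b .$$
Choose $b$ so that the right-hand side is at most $1/2$. With probability at least $1/2$ we then have $W'\preceq N^{-1}$, that is, $L\le\beta_i+b\varepsilon_i$. By Chebyshev's inequality and $\kappa\le\varepsilon_i$,
$$\mathbb EL\le\beta_i+b\varepsilon_i+\sqrt2\,\kappa\le\beta_i+C\varepsilon_i .$$
Hence $\mathbb E(\lambda_i-\beta_i-C\varepsilon_i)_+^2\le\operatorname{Var}L\le\kappa^2$. Applying this to $-B$, $-W$ and the index $n+1-i$ gives the other half of (2.7). □

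**Corollary 2.7.** *Let $B$ be a blown up matrix of rank $r$, with arbitrary pattern and block sizes. Let $W$ be a $\kappa$-noise and $t\ge1$. With probability at least $1-2/t^2-2/n$,*
$$|\lambda_i-\beta_i|\le C\Big(t\kappa\sqrt r+\frac{\kappa^2n}{|\beta_i|}\Big)\quad\text{for all }i\text{ with }\beta_i\ne0,\tag{2.8}$$
$$|\lambda_j|\le\|W\|\le C\kappa\sqrt n\quad\text{for all }j\text{ with }\beta_j=0.\tag{2.9}$$

**Proof.** If $\beta_i\ne0$, then (1.1) gives $\varepsilon_i\le\kappa^2r/\varepsilon_i+\kappa^2n/|\beta_i|$, whence $\varepsilon_i\le\kappa\sqrt r+\kappa^2n/|\beta_i|$. By (2.7), the event $|\lambda_i-\beta_i|>C\varepsilon_i+t\kappa\sqrt r$ has probability at most $2/(t^2r)$. Summing over the $r$ indices gives (2.8). The estimate (2.9) follows from Weyl's theorem, (2.6) and Chebyshev's inequality, applied to both $W$ and $-W$. □

**Remarks**

1. In the setting of [7], $r$ and $\kappa$ are bounded and the non-zero $|\beta_i|$ are of order $n$. So the displacement of the protruding eigenvalues is bounded in probability, and this remains true for dependent noise with bounded $\kappa$. For a Wigner-noise, the bound $2\sigma\sqrt n+O(n^{1/3}\log n)$ on $\|W\|$ can still be used in (2.9).
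2. Low rank is not needed for a gain over Weyl's theorem. If consecutive eigenvalues of $B$ are at least $\delta$ apart, then $\varepsilon_i\le\kappa+2\kappa^2(1+\log n)/\delta$ for every $i$.

## 3. Eigenvectors and the Euclidean representation

Suppose that $n\ge2$ and $\beta_i$ is a simple eigenvalue. Put $d_j=|\beta_j-\beta_i|$ and $\delta=\min_{j\ne i}d_j$, and define
$$\alpha=\kappa\Big(\sum_{j\ne i}d_j^{-2}\Big)^{1/2},\qquad\rho=\frac{\kappa^2}{\delta}\sum_{j\ne i}d_j^{-1}.\tag{3.1}$$
Let $\theta_i\in[0,\pi/2]$ be the angle between the lines of $x_i$ and $y_i$. Weighting the noise by the inverse gaps, as we do below, is familiar from [15,21].

**Theorem 3.1.** *If $\beta_i$ is simple and $W$ is a $\kappa$-noise, then*
$$\mathbb E\sin\theta_i\le C\min\{1,\alpha+\rho\}.$$

**Proof.** Let $B'$ and $W'$ now be the compressions to $y_i^\perp$, and let $w$ be the projection of $Wy_i$ onto this subspace. Put $N=\operatorname{diag}(d_j^{-1})_{j\ne i}$ in the basis $(y_j)$, and $\omega=\|N^{1/2}W'N^{1/2}\|$. Proposition 2.5 and Lemma 2.2 give
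$$\mathbb E\omega^2\le C\rho,\qquad\mathbb E|Nw|^2\le\alpha^2,\qquad\mathbb E|N^{1/2}w|^2\le\rho\delta .\tag{3.2}$$
By (1.1), $\varepsilon_i\le\kappa+\rho\delta\le(\alpha+\rho)\delta$. So, by Theorem 2.6 and Markov's inequality, the event
$$\omega\le1/4,\qquad|\lambda_i-\beta_i|\le\delta/2$$
fails with probability at most $C(\alpha+\rho)$.

On this event $(\lambda_iI-B')^{-1}=RN$, with $R$ diagonal and $\|R\|\le2$. Write $x_i=ay_i+v$ with $v\perp y_i$. The eigenvalue equation gives $v=RN(aw+W'v)$. Therefore
$$|N^{-1/2}v|\le2|N^{1/2}w|+2\omega|N^{-1/2}v|,$$
and so $|N^{-1/2}v|\le4|N^{1/2}w|$. Using the equation for $v$ again,
$$\sin\theta_i=|v|\le2|Nw|+8\delta^{-1/2}\omega\,|N^{1/2}w| .$$
By (3.2) and the Cauchy–Schwarz inequality, the right-hand side has expectation at most $2\alpha+C\rho$. □

Now let $B$ be blown up, of rank $r$. Let $X$ be the $n\times r$ matrix whose columns are the $x_i$ with $\beta_i\ne0$. Its rows $x^{(1)},\dots,x^{(n)}$ represent the vertices. As in [7], their *$k$-variance* is
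$$S_k^2(X)=\sum_{a=1}^k\sum_{j\in V_a}|x^{(j)}-\bar x^{(a)}|^2,$$
where $\bar x^{(a)}$ is the mean of the representatives of $V_a$.

**Corollary 3.2.** *For every blown up matrix $B$ and every $\kappa$-noise,*
$$\mathbb ES_k^2(X)\le C\kappa^2n\sum_{\beta_i\ne0}\beta_i^{-2}.$$

**Proof.** The $k$-variance is the sum of the squared distances of the columns of $X$ from the space of blockwise constant vectors. This space contains the range of $B$. Let $Z$ have the other $n-r$ eigenvectors of $A$ as columns. Then
$$S_k^2(X)\le r-\sum_{\beta_i\ne0}|X^Ty_i|^2=\sum_{\beta_i\ne0}|Z^Ty_i|^2 .$$
We have $Z^TA=\Lambda Z^T$ with $\Lambda$ diagonal, and $\|\Lambda\|\le\|W\|$ by Weyl's theorem. From $\beta_iZ^Ty_i=\Lambda Z^Ty_i-Z^TWy_i$ we get $|Z^Ty_i|\le2\|W\|/|\beta_i|$. Now apply (2.3) with $N=I$. □

For a fixed pattern, comparable block sizes and bounded $\kappa$, the bound is $O(1/n)$. Thus the order in Theorem 3.2 of [7] survives without independence.

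## 4. Can the estimates be improved?

We show that Theorems 2.6 and 3.1 are sharp up to absolute constants for each individual matrix $B$. We shall use two known facts.

First, a function on $SO(\nu)$, $\nu\ge2$, that is 1-Lipschitz in the Frobenius norm has variance at most $C/\nu$ under the Haar measure [19, Chapter 5]. Let $\Pi$ be a uniformly random orthogonal projection of rank $q$ in a fixed $\nu$-dimensional subspace, and let $\Pi_0$ be the projection onto that subspace. It follows that, for a small absolute constant $c_0$,
$$c_0\kappa\sqrt\nu\,\Big(\Pi-\frac q\nu\Pi_0\Big)\quad\text{is a }\kappa\text{-noise}.\tag{4.1}$$

Second, let $\Gamma$ be an $m\times d$ standard Gaussian matrix, $g$ a standard Gaussian vector in $\mathbb R^d$, and $N\succeq0$ a $d\times d$ matrix. Gordon's inequality [13] gives
$$\mathbb E\min_{|x|=1}|N^{1/2}\Gamma^Tx|\ge\mathbb E|N^{1/2}g|-\sqrt{m\|N\|}.$$
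Both random variables here have variance at most $\|N\|$. So with probability at least $3/4$ the minimum is at least $\sqrt{\operatorname{tr}N}-(\sqrt m+3)\sqrt{\|N\|}$. Consequently,
$$\mathbb P\Big(\Gamma N\Gamma^T\succeq\tfrac14(\operatorname{tr}N)I\Big)\ge\tfrac34\qquad\text{if }\ m\|N\|\le\tfrac1{64}\operatorname{tr}N.\tag{4.2}$$

**Theorem 4.1.** *For every symmetric $B$, every $i$ and every $\kappa>0$, there is a $\kappa$-noise such that $|\lambda_i-\beta_i|\ge c\,\varepsilon_i$ with probability at least $3/4$.*

**Proof.** Put $b=\max\{2,36/c_0^2\}$ and $t=\varepsilon_i/(256b)$. We shall move $\beta_i$ by at least $t$. If $t<\kappa$, take $W=\pm\kappa I$ with a fair random sign. So let $t\ge\kappa$. Call the set of indices $j$ with $|\beta_j-\beta_i|<t$ the *cluster*, and let $\nu$ be its size.

*Case 1: $\nu\ge bt^2/\kappa^2$.* Then $\nu\ge2$. Put $q=\lceil\nu/2\rceil$. Replacing $B$ by $-B$ if necessary, we may assume that $i$ is among the first $q$ indices of the cluster. Use the noise (4.1) on the span of the cluster.

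Since $1-q/\nu\ge1/3$, the quadratic form of $A$ on unit vectors in the range of $\Pi$ is at least
$$\beta_i-t+c_0\kappa\sqrt\nu/3\ge\beta_i+t .$$
The eigenvalues of $B$ above the cluster are untouched, and they are also at least $\beta_i+t$. So $A$ has at least $i$ eigenvalues not less than $\beta_i+t$.

*Case 2: $\nu<bt^2/\kappa^2$.* By (1.1) and $t\le\varepsilon_i$, we have $\sum_j(t+|\beta_j-\beta_i|)^{-1}\ge\varepsilon_i/\kappa^2$. The term $j=i$ is $1/t\le t/\kappa^2\le\varepsilon_i/(2\kappa^2)$. Replacing $B$ by $-B$ if necessary, we may therefore assume that
$$N=\operatorname{diag}\Big(\frac1{t+\beta_i-\beta_j}\Big)_{j>i}\quad\text{satisfies}\quad\operatorname{tr}N\ge\frac{\varepsilon_i}{4\kappa^2}.$$
Let $S=\{j\le i:\beta_j<\beta_i+t\}$ and $m=|S|\le\nu$. Then
$$m\|N\|\le\frac{bt}{\kappa^2}=\frac{\varepsilon_i}{256\kappa^2}\le\frac{\operatorname{tr}N}{64}.$$

In the basis $(y_j)$, let $W$ have the block $\kappa\Gamma$ in the rows $S$ and the columns $j>i$, its transpose in the symmetric position, and zeros elsewhere. This is a $\kappa$-noise by Proposition 2.1(a), with $a=1$ and $v=\kappa$. By (4.2), with probability at least $3/4$,
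$$\kappa^2\Gamma N\Gamma^T\succeq(\varepsilon_i/16)I\succeq tI .$$

Consider $A-(\beta_i+t)I$ on the indices in $S\cup\{j>i\}$. Its block on the indices $j>i$ is $-N^{-1}$. The Schur complement of this block is
$$\operatorname{diag}(\beta_j-\beta_i-t)_{j\in S}+\kappa^2\Gamma N\Gamma^T\succeq0 .$$
Hence this matrix has $m$ non-negative eigenvalues. Together with the $i-m$ untouched eigenvalues above $S$, this gives $\lambda_i\ge\beta_i+t$. □

Theorems 2.6 and 4.1 together prove (1.2).

**Theorem 4.2.** *For every symmetric $B$ with $n\ge2$, every simple eigenvalue $\beta_i$ and every $\kappa>0$, there is a $\kappa$-noise such that $\sin\theta_i\ge c\min\{1,\alpha+\rho\}$ with probability 1.*

**Proof.** We use noises of the form
$$W=\gamma(u\xi^T+\xi u^T),\qquad\xi=\sum_{j\in J}\xi_jy_j .$$
Here the $\xi_j$ are independent fair signs, $u$ is a unit vector orthogonal to the $y_j$ with $j\in J$, and $0<\gamma\le\kappa/2$. These are $\kappa$-noises by Proposition 2.1(b), with $T=K=1$ and $v=\gamma$. Write $\lambda=\lambda_i$, $x=x_i$ and $x(j)=y_j^Tx$. We may always suppose that $\sin\theta_i<1/4$. Then $x(i)\ne0$ and $\tan\theta_i<1/3$.

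*First construction.* Take $u=y_i$, $J=\{j:j\ne i\}$ and $\gamma=\kappa/(2\max\{1,\sqrt\rho\})$. The eigenvalue equation gives $(\lambda-\beta_j)x(j)=\gamma\xi_jx(i)$ for $j\ne i$, so $\lambda\ne\beta_j$. Consequently,
$$\lambda-\beta_i=\gamma^2\sum_{j\ne i}\frac1{\lambda-\beta_j},\qquad\tan^2\theta_i=\gamma^2\sum_{j\ne i}\frac1{(\lambda-\beta_j)^2}.$$
By Cauchy's interlacing theorem, $\lambda<\beta_j$ for $j<i$ and $\lambda>\beta_j$ for $j>i$. In the first equation, drop the terms whose sign is opposite to that of $\lambda-\beta_i$. This yields $|\lambda-\beta_i|\le\gamma^2\sum_{j\ne i}d_j^{-1}\le\delta$. Thus $|\lambda-\beta_j|\le2d_j$, and the second equation shows that
$$\sin\theta_i\ge c\min\big\{1,\ \alpha/\max\{1,\sqrt\rho\}\big\}.\tag{4.3}$$

*Second construction.* Choose $l\ne i$ with $d_l=\delta$. Of the two sets $\{j<i\}\setminus\{l\}$ and $\{j>i\}\setminus\{l\}$, let $J$ be the one for which
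$$\rho'=\frac{\kappa^2}\delta\sum_{j\in J}d_j^{-1}$$
is larger. Take $u=(y_i+y_l)/\sqrt2$ and $\gamma=\kappa/2$. Now
$$(\lambda-\beta_i)x(i)=(\lambda-\beta_l)x(l)=\frac{\gamma}{\sqrt2}\,\xi^Tx,\qquad(\lambda-\beta_j)x(j)=\gamma\xi_j\,u^Tx\quad(j\in J).$$
Put $q=|x(l)/x(i)|\le\tan\theta_i<1/3$. The first equality gives $|\lambda-\beta_i|\le q(|\lambda-\beta_i|+\delta)$, whence
$$|\lambda-\beta_i|\le\tfrac32q\delta\le\delta/2 .$$
So the numbers $\lambda-\beta_j$, $j\in J$, have the same sign, and their absolute values are at most $3d_j/2$. Also $|u^Tx|\ge\frac{2}{3\sqrt2}|x(i)|$. Therefore
$$|\lambda-\beta_i|=\frac{\gamma^2|u^Tx|}{\sqrt2\,|x(i)|}\,\Big|\sum_{j\in J}\frac1{\lambda-\beta_j}\Big|\ge\frac{\rho'\delta}{18}.$$
Hence $q\ge\rho'/27$, and
$$\sin\theta_i\ge c\min\{1,\rho'\}.\tag{4.4}$$

If $\rho'\ge\rho/4$, the better of (4.3) and (4.4) proves the theorem. Otherwise, $\rho\le2\rho'+\kappa^2/\delta^2$ implies $\rho\le2\alpha^2$, and (4.3) suffices. Indeed, for $\rho\le1$ we have $\rho\le\sqrt2\,\alpha$, while for $\rho>1$ we have $\alpha/\sqrt\rho\ge1/\sqrt2$. □

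For example, let $n\ge3$ and let the only non-zero eigenvalues of $B$ be $\beta_1$ and $\beta_1-\delta$, where $0<\delta\le\beta_1/2$. The worst-case order of $\mathbb E\sin\theta_1$ is then
$$\min\Big\{1,\ \frac\kappa\delta+\frac{\kappa\sqrt n}{\beta_1}+\frac{\kappa^2n}{\beta_1\delta}\Big\}.$$
These terms correspond to the three terms of the eigenvector bound in [20], where the necessity of the third one was left undecided. Theorem 4.2 shows that it cannot be dropped for dependent noise. Eigenspace bias under heterogeneous noise is studied in [18].

## 5. Conclusions and other directions

We have shown that a uniform bound on the fluctuation of the extreme eigenvalues controls the displacement of every eigenvalue, and that (1.1) gives the exact worst-case order. Two kinds of dependent models illustrate the scope of this result.

The first is a random graph whose edge indicators satisfy (2.1). This means that the dynamics resampling each edge at unit rate has spectral gap at least $1/T$. By Proposition 2.1, the centered adjacency matrix is a $\kappa$-noise with $\kappa^2=8T$. If the expected adjacency matrix is blown up, then Corollaries 2.7 and 3.2 apply.

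The second is a noise whose entries on and above the diagonal form a centered log-concave vector with covariance at most $\sigma^2I$. By the recent proof of the Kannan–Lovász–Simonovits conjecture, see [6], such a vector satisfies a Poincaré inequality with constant $C\sigma^2$. Our results then hold with $\kappa=C\sigma$.

Definition 1.3 is weaker than concentration of convex Lipschitz functions. To see this, toss a fair coin to decide whether all the independent entries of $W$ are standard Gaussian or all are fair signs. By the universality theorem of [9], the expected extreme eigenvalues of $M+W$ in the two cases differ by $O(n^{1/3}\log n)$, uniformly in $M$. So the mixture is a $\kappa$-noise with $\kappa=O(n^{1/3}\log n)$. Yet the convex function $n^{-3/2}\sum_{a,b}|w_{ab}|$, which is 1-Lipschitz in the spectral norm, has standard deviation of order $\sqrt n$.

On the other hand, $\kappa$ cannot be replaced by a bound on the covariance of the entries. If $\xi$ is a vector of independent fair signs, then $\xi\xi^T-I$ has centered, bounded, pairwise independent entries above the diagonal, but its norm is $n-1$.

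Our constants are large, and we do not know their optimal values. The noises of Section 4 are adapted to $B$, so a particular noise may move an eigenvalue much less than $\varepsilon_i$. For Wigner matrices, the precise behaviour of the outliers is described in [16].

## References

[1] M. Aizenman, J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, Comm. Math. Phys. 130 (1990) 489–528.

[2] N. Alon, M. Krivelevich, V. Vu, On the concentration of eigenvalues of random symmetric matrices, Israel J. Math. 131 (2002) 259–267.

[3] R. Aoun, M. Banna, P. Youssef, Matrix Poincaré inequalities and concentration, Adv. Math. 371 (2020) 107251.

[4] A.S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

[5] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

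[6] P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

[7] M. Bolla, Recognizing linear structure in noisy matrices, Linear Algebra Appl. 402 (2005) 228–244.

[8] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[9] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024) 1734–1838.

[10] S. Chevet, Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$, Séminaire sur la Géométrie des Espaces de Banach (1977–1978), Exp. 19.

[11] J. Eldridge, M. Belkin, Y. Wang, Unperturbed: spectral analysis beyond Davis–Kahan, arXiv:1706.06516.

[12] G.E. Forsythe, G.H. Golub, On the stationary values of a second-degree polynomial on the unit sphere, J. Soc. Indust. Appl. Math. 13 (1965) 1050–1068.

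[13] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[14] D. Huang, J.A. Tropp, From Poincaré inequalities to nonlinear matrix concentration, Bernoulli 27 (2021) 1724–1744.

[15] M. Jirak, M. Wahl, Perturbation bounds for eigenspaces under a relative gap condition, Proc. Amer. Math. Soc. 148 (2020) 479–494.

[16] A. Knowles, J. Yin, The outliers of a deformed Wigner matrix, Ann. Probab. 42 (2014) 1980–2031.

[17] M. Ledoux, I. Popescu, The one dimensional free Poincaré inequality, Trans. Amer. Math. Soc. 365 (2013) 4811–4849.

[18] F. Liu, K. Wang, W. Wang, Geometric bias in eigenspace perturbation under random heterogeneous noise, arXiv:2606.11263.

[19] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[20] S. O'Rourke, V. Vu, K. Wang, Random perturbation of low rank matrices: improving classical bounds, Linear Algebra Appl. 540 (2018) 26–59.

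[21] Y. Zhong, Eigenvector under random perturbation: a nonasymptotic Rayleigh–Schrödinger theory, arXiv:1702.00139.
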